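\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\ret}{\rho^{\rm ret}}

\begin{document}

\title{Which Extremograms Can GARCH(1,1) Residuals Have?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Davis, Mikosch and Cribben \cite{DMC} found that the slowly decaying extremogram of equity returns disappears once the returns are divided by a fitted GARCH(1,1) volatility. We ask which extremograms such residuals can have when the data are stationary but need not follow the fitted model. Suppose that the filter has positive coefficients, that the data have finite moments of all orders below $\alpha$, and that the residuals are regularly varying with index $\kappa$. We show that the possible tail processes of the residuals are exactly those with at most $\lfloor\kappa/\alpha\rfloor$ non-zero entries. Thus for $\kappa<2\alpha$ the limiting residual extremogram vanishes at all positive lags, however wrong the model is. For geometrically mixing data we also find the exact range of the extremal index of the residuals, which involves the mixing rate and the memory of the filter, and we extend the bound on the extremogram to estimated parameters and empirical thresholds. Consequences are given for return times, cross-extremograms and stochastic volatility models.

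\section{Introduction}

Large financial returns come in clusters. Since McNeil and Frey \cite{MF} it has been common to remove the clusters by dividing the returns by a fitted GARCH volatility. The outcome can be inspected with the extremogram of Davis and Mikosch \cite{DM}.

Let $(X_t)$ be a real-valued strictly stationary sequence. For $\omega>0$, $a>0$ and $0<b<1$, define the {\em filter} $(s_t)$ and the {\em residuals} $(W_t)$ by
\begin{equation}\label{eq:filter}
s_t^2=\omega+aX_{t-1}^2+b\,s_{t-1}^2,\qquad W_t=X_t/s_t .
\end{equation}
We do not assume that $(X_t)$ is a GARCH process. Throughout, $A$ is one of the sets $(1,\infty)$, $(-\infty,-1)$ or their union. The {\em extremogram} and the {\em return times extremogram} of the residuals at lag $h\ge1$ are
\begin{align*}
\rho(h)&=\lim_{x\to\infty}P(W_h\in xA\mid W_0\in xA),\\
\ret(h)&=\lim_{x\to\infty}P(W_1\notin xA,\dots,W_{h-1}\notin xA,\ W_h\in xA\mid W_0\in xA).
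\end{align*}

Davis, Mikosch and Cribben \cite{DMC} applied \eqref{eq:filter} to four stock indices. The sample extremograms became flat. The cross-extremograms shrank to spikes at lags zero and one, even when only one of the two series was filtered. They attributed the extremal dependence of the returns to persistent volatility. The weight of such evidence depends on what else could have been observed, and this leads to three questions.
\begin{enumerate}
\item[(i)] Which extremograms can the residuals of a heavy-tailed series have?
\item[(ii)] How much clustering can remain when the residual extremogram is zero?
\item[(iii)] Why should it be enough to filter one series out of two?
\end{enumerate}

The aim of this paper is to answer them. Let $\alpha$ be the tail index of the data and $\kappa$ that of the residuals, in the sense of Section~\ref{sec:rv}, and put
\[
N=\lfloor\kappa/\alpha\rfloor .
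\]
A residual of size $x$ multiplies the filter by a factor of order $x$. Hence $j$ such residuals close together require an observation of order $x^j$, which is too rare to matter when $j\alpha>\kappa$. We prove that this is the only restriction: the tail processes of regularly varying residuals are exactly those with at most $N$ non-zero entries. This settles (i). In particular, {\em if $\kappa<2\alpha$, the residual extremogram is zero whatever the dynamics of the data.} The bound also addresses (iii), because a cross-extremogram has total mass at most $N$ as soon as one component is filtered.

The case $\kappa<2\alpha$ seems to be common in practice. For S\&P 500 losses, Kiriliouk and Zhou \cite{KZ} report Hill estimates of $2.95$ before and $4.05$ after AR(1)-GARCH(1,1) filtering. The GARCH process simulated in \cite{DMC} has $\alpha=2.6$ and $\kappa=4$.

The answer to (ii) involves a different integer, since the filter forgets a shock of size $x$ in a time of order $\log x$. Among data that are strongly mixing at rate $O(e^{-\gamma h})$, the possible extremal indices of the residuals fill the interval $[1/N_\gamma,1]$, where
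\begin{equation}\label{eq:Ngamma}
N_\gamma=\Big\lfloor\frac\kappa\alpha+\frac{\kappa\beta}{\gamma}\Big\rfloor,\qquad \beta=\tfrac12\log(1/b).
\end{equation}
Every value in this interval occurs together with a zero extremogram.

Residual extremograms were also used for model checking by Matsui and Mikosch \cite{MM}. The closest theoretical work is that of Hoga \cite{Hoga}, who derived null distributions for tests based on them when the model is correctly specified. He uses the pre-asymptotic extremogram, noting that dependent sequences can have a zero limit. Our results determine when a non-zero limit is possible at all. Extremes of GARCH residuals were examined on data by Laurini and Tawn \cite{LT}, and GARCH filtering of non-GARCH data was studied by simulation by Jalal and Rockinger \cite{JR}. Nelson \cite{Nelson} showed that a misspecified filter can track the volatility in a high-frequency limit, which is a different regime. We know of no earlier description of the extremal dependence that residuals can have under general misspecification.

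Our statements concern thresholds that tend to infinity. They do not say that the permutation bands of \cite{DMC} are uninformative at a fixed quantile. Nor do they conflict with the power of Hoga's tests, which detect departures from independence of smaller order.

Section~\ref{sec:rv} fixes the assumptions and Section~\ref{sec:main} contains the main results. Section~\ref{sec:ex} gives examples. Section~\ref{sec:further} treats cross-extremograms and a further restriction for stochastic volatility models. The longer proofs are collected in the Appendix.

\section{Regular Variation and Assumptions}\label{sec:rv}

For a finite interval $J\subset\bbz$, write $U_J=(U_t)_{t\in J}$. A {\em test function} is a bounded Lipschitz function on $\bbr^J$ that vanishes near the origin. A stationary sequence $(U_t)$ is {\em regularly varying with index} $\kappa$ if $P(|U_0|>x)$ is regularly varying with index $-\kappa$ and, for every $J$, there is a measure $\mu_J$ such that
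\[
Ef(x^{-1}U_J)/P(|U_0|>x)\to\int f\,d\mu_J\qquad\text{for all test functions } f.
\]
By Basrak and Segers \cite{BS}, this is equivalent to finite-dimensional convergence of $(x^{-1}U_t)$, given $|U_0|>x$, to a {\em tail process} $(Y_t)=|Y_0|(\Theta_t)$. Here $P(|Y_0|>y)=y^{-\kappa}$ for $y\ge1$, and the {\em spectral tail process} $\Theta$ is independent of $|Y_0|$. It satisfies the time change formula
\begin{equation}\label{eq:tcf}
E\big[|\Theta_i|^\kappa g(\Theta_{\cdot+i}/|\Theta_i|)\big]=E\big[g(\Theta)I_{\{\Theta_{-i}\ne0\}}\big],\qquad i\in\bbz,
\end{equation}
for measurable $g\ge0$; see \cite{BS,PS}. The sequence is {\em extremally independent} if $\Theta_t=0$ for all $t\ne0$.

We use one elementary perturbation fact. Let $(U_t,U_t')$ be stationary and $\ov F$ a regularly varying tail, with $P(|U_0|>x)=O(\ov F(x))$ and $P(|U_0-U_0'|>x)=o(\ov F(x))$. Then, for all test functions,
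\begin{equation}\label{eq:perturb}
Ef(x^{-1}U_J)-Ef(x^{-1}U_J')=o(\ov F(x)).
\end{equation}
To see this, split according to whether $\|U_J-U'_J\|_\infty\le\delta x$, and let $\delta\downarrow0$.

Our conditions on the data and the residuals are as follows, with $\alpha,\kappa,\gamma\in(0,\infty)$.
\begin{enumerate}
\item[(X)] $E|X_0|^\nu<\infty$ for all $0<\nu<\alpha$.
\item[(W)] The function $p(x)=P(W_0\in xA)$ is regularly varying with index $-\kappa$.
\item[(M)] $(X_t)$ is strongly mixing with coefficients $\alpha_h=O(e^{-\gamma h})$.
\end{enumerate}
Condition (X) holds if $(X_t)$ is regularly varying with index $\alpha$. The letter $c$ denotes positive constants whose values may change.

\section{The Extremogram of the Residuals}\label{sec:main}

\subsection{The filter}
Put $\ov\omega=\omega/(1-b)$. For a real sequence $y=(y_t)$, let
\[
s_t(y)^2=\ov\omega+a\sum_{j\ge1}b^{j-1}y_{t-j}^2 .
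\]
Under (X), $s_t=s_t(X)$ is the stationary solution of \eqref{eq:filter}. By subadditivity of small powers, it has a finite moment of some positive order. Since $|W_t|\le\omega^{-1/2}|X_t|$, conditions (X) and (W) force $\kappa\ge\alpha$.

For $t<u$ we have $s_u\ge(a/b)^{1/2}e^{-\beta(u-t)}|X_t|$, with $\beta$ as in \eqref{eq:Ngamma}. Also $|X_u|=s_u|W_u|$. By induction, for $t_1<\dots<t_j$,
\begin{equation}\label{eq:growth}
|X_{t_j}|\ \ge\ \omega^{1/2}(a/b)^{(j-1)/2}\,e^{-\beta(t_j-t_1)}\,|W_{t_1}\cdots W_{t_j}| .
\end{equation}
Let $S_H(x)$ be the number of $t\in\{0,\dots,H\}$ with $|W_t|>x$. Under (X), a union bound over $t_j$ and Markov's inequality give, for fixed $j\ge1$ and $\lambda\ge0$,
\begin{equation}\label{eq:window}
P(S_H(x)\ge j)\le x^{-\alpha(j-\beta\lambda)+o(1)}\qquad\text{if } H\le(\lambda+o(1))\log x .
\end{equation}
Under (X) and (W), the choice $j=2$, $\lambda=0$ yields
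\begin{equation}\label{eq:pair}
P(W_h\in xA\mid W_0\in xA)\le x^{\kappa-2\alpha+o(1)},\qquad h\ge1 .
\end{equation}
So for $\kappa<2\alpha$ the extremogram exists and is zero. This needs neither mixing nor joint regular variation.

\subsection{Main results}
The first theorem describes all the extremal dependence that regularly varying residuals can have at fixed lags.

\begin{theorem}\label{thm:tail}
Fix the filter and $0<\alpha\le\kappa$, and let $N=\lfloor\kappa/\alpha\rfloor$. Let $\Theta$ be the spectral tail process of some real-valued regularly varying sequence with index $\kappa$. The following are equivalent.
\begin{enumerate}
\item There is a stationary sequence $(X_t)$ satisfying {\rm(X)} whose residuals are regularly varying with index $\kappa$ and spectral tail process $\Theta$.
\item There is such a sequence $(X_t)$ which is, in addition, regularly varying with index $\alpha$ and extremally independent.
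\item Almost surely, $\Theta$ has at most $N$ non-zero entries.
\end{enumerate}
\end{theorem}

Condition (3) does not involve $\omega$, $a$ or $b$. It places no limit on the distances between the points of a cluster. Statement (2) shows that, for $N\ge2$, the filter can create extremal dependence that is absent from the data.

For a finite set $C\subset\bbz$, let $n_h(C)$ be the number of pairs of consecutive points of $C$ at distance $h$.

\begin{corollary}\label{cor:ext}
In the setting of Theorem~\ref{thm:tail}, consider all stationary sequences satisfying {\rm(X)} whose residuals are regularly varying with index $\kappa$ and $P(Y_0\in A)>0$. The pairs $(\rho,\ret)$ that occur are exactly those of the form
\begin{equation}\label{eq:sets}
\rho(h)=\frac{E|C\cap(C-h)|}{E|C|},\qquad \ret(h)=\frac{E\,n_h(C)}{E|C|},\qquad h\ge1,
\end{equation}
where $C$ is a random subset of $\bbz$ with $1\le|C|\le N$. In particular,
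\begin{equation}\label{eq:sums}
\sum_{h\ge1}\rho(h)\le\frac{N-1}2,\qquad\sum_{h\ge1}\ret(h)\le1-\frac1N .
\end{equation}
Both bounds are attained. Every non-negative sequence with sum at most $1-1/N$ occurs as $\ret$.
\end{corollary}

The extremogram does not detect dependence at lags that grow with the threshold. The extremal index does. The residuals have {\em extremal index} $\theta$ if
\begin{equation}\label{eq:void}
P(W_t\notin u_nA,\ 1\le t\le n)
\end{equation}
tends to $e^{-\theta\tau}$ whenever $np(u_n)\to\tau\in(0,\infty)$; see Leadbetter \cite{Lead}.

\begin{theorem}\label{thm:index}
Assume {\rm(X)}, {\rm(W)} and {\rm(M)}. Define $N_\gamma$ by \eqref{eq:Ngamma}, and let $np(u_n)\to\tau\in(0,\infty)$.
\begin{enumerate}
\item All limit points of \eqref{eq:void} lie in $[e^{-\tau},e^{-\tau/N_\gamma}]$. Hence the extremal index, if it exists, lies in $[1/N_\gamma,1]$.
\item If $N_\gamma=1$, the point process $\{t/n:\ 1\le t\le n,\ W_t\in u_nA\}$ converges in distribution to a Poisson process of rate $\tau$ on $(0,1]$.
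\end{enumerate}
Conversely, fix the filter, $0<\alpha\le\kappa$, $\gamma>0$ and $\theta\in[1/N_\gamma,1]$. There is a regularly varying sequence $(X_t)$ with index $\alpha$, satisfying {\rm(W)} and {\rm(M)}, whose residuals are regularly varying with index $\kappa$, are extremally independent, and have extremal index $\theta$.
\end{theorem}

When $N=1<N_\gamma$, the residual extremogram is therefore forced to vanish, although clusters of $N_\gamma$ extreme residuals may remain. In our construction their points are a multiple of $\log x$ apart.

\subsection{The sample extremogram of estimated residuals}
Let $(\wh\omega,\wh a,\wh b)$ be estimators based on $X_1,\dots,X_n$. Run \eqref{eq:filter} with these values from a starting value $\wh s_1$, and put $\wh W_t=X_t/\wh s_t$. Let $T$ be the set of indices of the $k$ largest values of $\wh W_t$, $-\wh W_t$ or $|\wh W_t|$, according to the choice of $A$. Ties are broken arbitrarily. The sample extremogram is
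\[
\wh\rho(h)=k^{-1}|T\cap(T-h)| .
\]

\begin{theorem}\label{thm:sample}
Suppose that
\begin{enumerate}
\item $(\wh\omega,\wh a,\wh b)$ converges in probability to some $(\omega,a,b)\in(0,\infty)^2\times(0,1)$, and $\wh\omega\le\wh s_1^2=O_P(1)$;
\item {\rm(X)} and {\rm(M)} hold, and {\rm(W)} holds for the limiting filter;
\item $k=k_n\ge1$, $m=n/k\to\infty$ and $1\le H=H_n=o(\log m)$.
\end{enumerate}
Let $N=\lfloor\kappa/\alpha\rfloor$ and $0<\delta<(N+1)\alpha/\kappa-1$. Then, with probability tending to one,
\begin{equation}\label{eq:sample}
\sum_{h=1}^H\wh\rho(h)\le\frac{N-1}2+m^{-\delta}.
\end{equation}
If $k\le m^\delta$, the term $m^{-\delta}$ can be omitted.
\end{theorem}

No rate is required of the estimators, and their limit need not be a true parameter. For instance, let $\kappa<2\alpha$ and $k\le n^\eta$ with $\eta<1-\kappa/(2\alpha)$. Then, with probability tending to one, the sample extremogram is exactly zero at lags $1,\dots,H$, so it cannot exceed an upper permutation band.

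\section{Examples}\label{sec:ex}

\subsection{A series with constant volatility that passes the check}
Let $X_t=\phi X_{t-1}+Z_t$ with $0<\phi<1$ and iid Student $t_\alpha$ noise. Its extremogram for $A=(1,\infty)$ is $\phi^{\alpha h}$; see \cite{DM}. For any filter,
\[
W_0=\phi X_{-1}/s_0+Z_0/s_0 .
\]
The first term is bounded by $a^{-1/2}$, and $1/s_0$ is bounded and independent of $Z_0$. By Breiman's lemma, $p(x)\sim E[s_0^{-\alpha}]\,P(Z_0>x)$. Thus $\kappa=\alpha$, and \eqref{eq:pair} gives $\rho(h)=0$ for all $h\ge1$. Every GARCH(1,1) filter removes the extremogram of this series, although none of its extremal dependence comes from volatility.

\subsection{ARCH effects in the residuals}
A natural alternative to a GARCH model is that the residuals themselves follow an ARCH model. Let $W_t=(1+\phi W_{t-1}^2)^{1/2}Z_t$ with $0<\phi<1$ and iid standard normal noise. This sequence is regularly varying, and $|\Theta_t|=\phi^{t/2}|Z_1\cdots Z_t|$ is non-zero for all $t\ge1$. Condition (3) of Theorem~\ref{thm:tail} fails for every $N$. Hence a stationary sequence with these residuals has {\em no finite moment of any positive order}.

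\subsection{A series that fails the check for every filter}\label{sec:svex}
The constructions for Theorems~\ref{thm:tail} and \ref{thm:index} start from a given filter. The following model attains the cluster size $N$ whichever parameters are fitted.

Fix $\kappa>0$ and integers $N\ge2$ and $g>\kappa$. Let $(R_t)$ be iid with $P(R_t>r)=r^{-\kappa}$, $r\ge1$, and let $(Z_t)$ be an independent iid standard normal sequence. Put
\[
X_t=\sigma_tZ_t,\qquad \sigma_t=\max_{0\le j\le(N-1)g}R_{t-j}^{\,1+\lfloor j/g\rfloor}.
\]
Volatilities built from powers of lagged heavy-tailed variables were studied by Janssen and Drees \cite{JD}. Only the last term in the maximum carries the power $N$. Comparing $(X_t)$ with the iid sequence $(R_{t-(N-1)g}^NZ_t)$ by \eqref{eq:perturb}, we see that it is regularly varying with index $\alpha=\kappa/N$ and extremally independent. We claim that, for every filter, there is a $c$ such that for large $x$
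\begin{equation}\label{eq:svex}
c^{-1}x^{-\kappa}\le P(W_0>x,W_g>x,\dots,W_{(N-1)g}>x)\le P(|W_0|>x)\le c\,x^{-\kappa}.
\end{equation}

For the upper bound, put $\zeta=\max_{1\le i\le g}|Z_{-i}|$. If $g\le j\le(N-1)g$ and $1\le i\le g$, then $\sigma_{-i}\ge R_{-j}^{\lfloor j/g\rfloor}$. Hence $s_0\ge c\,\zeta R_{-j}^{\lfloor j/g\rfloor}$. For $j<g$ we use $s_0\ge\omega^{1/2}$. It follows that
\[
|W_0|\le c\,|Z_0|(1+\zeta^{-1})\max_{0\le j\le(N-1)g}R_{-j}.
\]
Since $P(\zeta\le z)\le z^g$ and $g>\kappa$, the factor before the maximum has a finite moment of order $\kappa$. It is independent of $(R_t)$, which gives the upper bound.

For the lower bound, let $\sigma'_t$ be $\sigma_t$ with $R_0$ replaced by $1$. Consider the event that $s_0\le K$ and that $\sigma'_t\le K$ and $1\le Z_t\le2$ for $0\le t\le(N-1)g$. It is independent of $R_0$ and has positive probability for large $K$. On this event, if $R_0>K$, then $\sigma_t=R_0^{1+\lfloor t/g\rfloor}$ for these $t$. So $s_{ig}\le cR_0^i$ and $W_{ig}\ge R_0/c$ for $0\le i<N$. This proves \eqref{eq:svex}.

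\section{Further Extensions}\label{sec:further}

\subsection{Cross-extremograms}
In \cite{DMC}, the cross-extremogram conditions on the event that another series exceeds its own quantile at the same level. The trivariate versions also use unions of such events. The next bound assumes nothing about the other series.

\begin{corollary}\label{cor:cross}
Assume {\rm(X)} and {\rm(W)}, and let $E_x$ be any events with $\liminf_{x\to\infty}P(E_x)/p(x)>0$. Then, for every fixed $H$,
\[
\limsup_{x\to\infty}\sum_{|h|\le H}P(W_h\in xA\mid E_x)\le N=\lfloor\kappa/\alpha\rfloor .
\]
\end{corollary}

Indeed, the sum is at most $N+(2H+1)P(S_{2H}(x)>N)/P(E_x)$, and the last term tends to zero by \eqref{eq:window}.

For jointly stationary series with equal exceedance probabilities, exchanging the two series only reverses the lags. So it does not matter which of them is filtered. If $\kappa<2\alpha$ for the filtered series, the cross-extremogram has total mass at most one. It can have a few pronounced spikes, but it cannot stay high over many lags. This agrees with the observations in \cite[Section 5.2]{DMC}.

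\subsection{Stochastic volatility models}
When the volatility is independent of the noise, there is a second restriction. It concerns the spacing of extreme residuals and does not involve $\alpha$.

\begin{theorem}\label{thm:sv}
Let $X_t=\sigma_tZ_t$, where $(\sigma_t)$ is any non-negative stationary sequence independent of the iid sequence $(Z_t)$. Assume that {\rm(X)} holds for some $\alpha>0$ and that $P(|W_0|>x)=x^{-\kappa+o(1)}$. Let $h\ge1$. Then
\[
P(|W_h|>x\mid|W_0|>x)\to0
\]
in each of the following cases:
\begin{enumerate}
\item $|Z_0|$ has a non-increasing density on $(0,\infty)$, and $h<\kappa$;
\item $P(Z_0=0)>0$.
\end{enumerate}
\end{theorem}

Case (1) covers normal and Student noise. By \eqref{eq:svex}, its conclusion can fail at any prescribed lag $h>\kappa$. We do not decide the boundary case $h=\kappa$.

\section{Appendix: Proofs}

\subsection{A superposition of bursts}
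Both converse statements rest on one construction. Superposing independent clusters is the usual way to realize a tail process; see \cite{Janssen,PS}. Here the clusters must appear after filtering, while the tail of the data is held fixed.

Fix $0<\alpha\le\kappa$. Let $R$ have the tail
\[
\ov F(r)=r^{-\kappa}(1+\log r)^{-\alpha-2},\qquad r\ge1,
\]
so that $E[R^\kappa(1+\log R)^\alpha]<\infty$. Let $\xi$ be a random element independent of $R$. A {\em pattern} is a measurable function $q=q(r,\xi)$ with values in $[-1,1]^\bbz$ whose non-zero entries are at times $t_1<\dots<t_K$, where $1\le K\le L$ for a constant $L$. Its {\em burst} $y=y(r,\xi)$ is defined recursively by
\[
y_{t_1-1}=1+\log r,\qquad y_{t_j}=r\,q_{t_j}\,s_{t_j}(y),\quad 1\le j\le K,
\]
and $y_t=0$ at all other times. Thus $y_t/s_t(y)=rq_t$ except at $t=t_1-1$. The small first entry raises the filter above the level left by the rest of the series. We require:
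\begin{enumerate}
\item[(B1)] $\sup_t|y_t|\le c\,(1+\log r)\,r^{\kappa/\alpha}$ with a non-random $c$;
\item[(B2)] $\varsigma(r,\xi):=\min_js_{t_j}(y)\to\infty$ almost surely as $r\to\infty$.
\end{enumerate}

Let $(R_i,\xi_i)$, $i\in\bbz$, be iid copies of $(R,\xi)$, with patterns $q^{(i)}$ and bursts $y^{(i)}$. Let $(V_t)$ be an independent iid sequence with $P(V_t>v)=v^{-\alpha}$, $v\ge1$, and put
\[
G_t=\max_{1\le j\le N+1}V_{t-j}^{\,j/(N+1)} .
\]
Define $X_t$ as the number of largest modulus among $G_t$ and $y^{(i)}_{t-i}$, $i\in\bbz$. Define $U_t$ as the number of largest modulus among $R_iq^{(i)}_{t-i}$, $i\in\bbz$. In a tie, take the positive value. The expected number of non-zero bursts at time $t$ is at most $L+1$, so $(X_t,U_t)$ is well defined and stationary.

\begin{lemma}\label{lem:burst}
Under {\rm(B1)} and {\rm(B2)}, $(X_t)$ is regularly varying with index $\alpha$ and extremally independent. Its residuals satisfy
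\begin{equation}\label{eq:approx}
P(|W_0-U_0|>x)=o(\ov F(x)).
\end{equation}
For every test function $f$ on $\bbr^J$, with $q=q(R,\xi)$,
\begin{equation}\label{eq:test}
Ef(x^{-1}W_J)=E\sum_{i\in\bbz}f(x^{-1}R\,q_{J+i})+o(\ov F(x)).
\end{equation}
\end{lemma}

\begin{proof}
By (B1), $E\sup_t|y^{(0)}_t|^\alpha<\infty$. Therefore
\[
P\big(\max_i|y^{(i)}_{-i}|>x\big)\le(L+1)P\big(\sup_t|y^{(0)}_t|>x\big)=o(x^{-\alpha}).
\]
We have $|X_0-G_0|\le2\max_i|y^{(i)}_{-i}|$ and $|G_0-V_{-N-1}|\le\max_{1\le j\le N}V_{-j}^{N/(N+1)}$. Thus $P(|X_0-V_{-N-1}|>x)=o(x^{-\alpha})$, and the first claim follows from \eqref{eq:perturb}.

Next we prove \eqref{eq:approx}. Write $v_i=R_iq^{(i)}_{-i}$ and $\varsigma_i=s_{-i}(y^{(i)})$. The filter is monotone in the moduli of its input, so $s_0\ge s_0(G)$ and $s_0\ge\varsigma_i$ for all $i$. Hence
\[
|W_0|\le\max\Big(\frac{G_0}{s_0(G)},\ \max_i\frac{|y^{(i)}_{-i}|}{\varsigma_i}\Big).
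\]
Here $y^{(i)}_{-i}/\varsigma_i=v_i$, unless burst $i$ has its first entry at time $0$. In that case the ratio is $(1+\log R_i)/\ov\omega^{1/2}$. We discard three events of probability $o(\ov F(x))$.
\begin{itemize}
\item The event $G_0/s_0(G)>x/2$. We have $s_0(G)\ge a^{1/2}G_{-1}$ and $G_0\le G_{-1}\max_{1\le j\le N+1}V_{-j}^{1/(N+1)}$. So its probability is $O(x^{-(N+1)\alpha})$, and $(N+1)\alpha>\kappa$.
\item The event that a first entry contributes a ratio above $x/2$. Its probability is at most $P(1+\log R>\ov\omega^{1/2}x/2)$.
\item The event that $|v_i|>x/2$ for two different $i$. Its probability is at most $(L\ov F(x/2))^2$.
\end{itemize}
Off these events, $|W_0-U_0|>x$ requires $|v_i|>x/2$ for exactly one $i$, and then $U_0=v_i$.

Let $X^{[i]}$ be the sequence built without burst $i$, and put $\Lambda_i=|X^{[i]}_0|+s_0(X^{[i]})$. This variable is independent of $(R_i,\xi_i)$ and is at most $|X_0|+s_0$. Fix $\delta>0$ and let $x>2\delta$. If $|v_i|>x/2$ and $\Lambda_i\le\delta\varsigma_i$, then $|v_i|\varsigma_i>\Lambda_i$, and so
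\[
X_0=v_i\varsigma_i,\qquad \varsigma_i\le s_0\le\varsigma_i+\Lambda_i\le(1+\delta)\varsigma_i .
\]
In this case $|W_0-v_i|\le\delta|v_i|$. With $\psi(z)=P(|X_0|+s_0>z)$, summation over $i$ gives
\[
P(|W_0-U_0|>x)\le o(\ov F(x))+L\ov F(x/\delta)+L\,E\big[I_{\{R>x/2\}}\,\psi(\delta\varsigma(R,\xi))\big].
\]
By (B2) and dominated convergence, $E\psi(\delta\varsigma(r,\xi))\to0$ as $r\to\infty$. Since $R$ and $\xi$ are independent, the last term is $o(\ov F(x))$. Finally $\ov F(x/\delta)\sim\delta^\kappa\ov F(x)$, and \eqref{eq:approx} follows as $\delta\downarrow0$.

By \eqref{eq:perturb}, it is enough to prove \eqref{eq:test} with $U$ in place of $W$. Suppose that $f(z)=0$ for $\|z\|_\infty\le\epsilon$, and let $0<\delta<\epsilon$. Put $z_i=x^{-1}R_iq^{(i)}_{J-i}$ and
\[
\Delta=\Big|f(x^{-1}U_J)-\sum_if(z_i)\Big| .
\]
Let $\chi$ count the indices with $\|z_i\|_\infty>\delta$. Then $E\chi\le L|J|\ov F(\delta x)$, and $E\chi(\chi-1)\le(E\chi)^2$ by independence. If $\chi=0$, then $\Delta=0$. If $\chi\ge2$, then $\Delta\le c\,\chi(\chi-1)$. If $\chi=1$, with index $i$, then $\|x^{-1}U_J-z_i\|_\infty\le2\delta$, and $\Delta=0$ unless $\|z_i\|_\infty>\epsilon$. Hence
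\[
E\Delta\le c\,\delta\,\ov F(\epsilon x)+c\,\ov F(\delta x)^2,
\]
with $c$ independent of $\delta$. Divide by $\ov F(x)$, let $x\to\infty$, and then let $\delta\downarrow0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tail} and Corollary~\ref{cor:ext}}
Clearly (2) implies (1). Assume (1), and fix $t_1<\dots<t_{N+1}$ and $\epsilon>0$. By the portmanteau theorem and \eqref{eq:window} with $\lambda=0$,
\[
P\big(\min_j|Y_{t_j}|>\epsilon\big)\le\liminf_{x\to\infty}\frac{P(\min_j|W_{t_j}|>\epsilon x)}{P(|W_0|>x)}=0,
\]
because $(N+1)\alpha>\kappa$. This proves (3).

For the converse, let $Q$ be any random element of $[-1,1]^\bbz$ with between $1$ and $N$ non-zero entries. Take $\xi=Q$ and $q(r,\xi)=Q$. The first entry of a burst is at least $1$, so $|y_{t_j}|\le c\,r\max_{t<t_j}|y_t|$. Thus $\sup_t|y_t|\le c(1+\log r)r^N$, which gives (B1). Condition (B2) follows from
\[
s_{t_1}(y)\ge a^{1/2}(1+\log r),\qquad s_{t_{j+1}}(y)\ge(a/b)^{1/2}e^{-\beta(t_{j+1}-t_j)}\,r|Q_{t_j}|\,s_{t_j}(y).
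\]
The function $r\mapsto E\sum_if(rQ_{J+i})$ is bounded and continuous, since the sum has at most $N|J|$ non-zero terms. It vanishes near zero. By \eqref{eq:test} and the regular variation of $\ov F$,
\begin{equation}\label{eq:muQ}
\frac{Ef(x^{-1}W_J)}{\ov F(x)}\to\int f(z_J)\,\mu_Q(dz),\qquad
\mu_Q=\sum_{i\in\bbz}\int_0^\infty P(rQ_{\cdot+i}\in\cdot\,)\,\kappa r^{-\kappa-1}dr .
\end{equation}
So $(W_t)$ is regularly varying with index $\kappa$. The law of its tail process is the normalized restriction of $\mu_Q$ to $\{|z_0|>1\}$.

Now assume (3). As in \cite{Janssen}, choose $Q=\Theta/\|\Theta\|_\kappa$, where $\|z\|_\kappa^\kappa=\sum_t|z_t|^\kappa$. For measurable $g\ge0$, apply \eqref{eq:tcf} to the function $g(z)|z_{-i}|^\kappa/\|z\|_\kappa^\kappa$ and sum over $i$. This gives
\[
\sum_iE\big[|Q_i|^\kappa g(Q_{\cdot+i}/|Q_i|)\big]=Eg(\Theta).
\]
Substituting $v=r|Q_i|$ in \eqref{eq:muQ} now shows that the restriction of $\mu_Q$ to $\{|z_0|>1\}$ is the law of $|Y_0|\Theta$. Together with Lemma~\ref{lem:burst}, this proves (2).

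We turn to the corollary. By the theorem and the last paragraph, the law of the tail process of the residuals is the restriction of some $\mu_Q$ to $\{|z_0|>1\}$. Let $R'$ be independent of $Q$ with $P(R'>r)=r^{-\kappa}$, $r\ge1$, and put $C=\{i:R'Q_i\in A\}$. Since $|Q_i|\le1$,
\[
\mu_Q(z_0\in A)=E|C|,\qquad \mu_Q(z_0\in A,\ z_h\in A)=E|C\cap(C-h)|,
\]
and the event of a first return at lag $h$ has measure $En_h(C)$. These are continuity sets, because $\mu_Q(|z_t|=1)=0$. Conditioning on $C\ne\emptyset$ leaves the ratios unchanged and gives \eqref{eq:sets}. Conversely, given $C$, take $Q$ in \eqref{eq:muQ} to be the indicator sequence of $C$, with a minus sign if $A=(-\infty,-1)$.

The sums in \eqref{eq:sums} equal $E\binom{|C|}2/E|C|$ and $1-1/E|C|$. This gives the bounds, with equality when $|C|=N$. Finally, let $(w_h)$ be non-negative with sum $w\in(0,1-1/N]$. Choose $|C|\in\{1,\dots,N\}$ with mean $1/(1-w)$ and, independently, iid gaps with law $(w_h/w)$. Then $\ret(h)=w_h$. For $w=0$, take $C=\{0\}$. \qed

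\subsection{Truncation of the filter}
Assume (X) and (W). Put $\ell=\lceil(\log x)^2\rceil$ and
\[
\wt s_t^{\,2}=\ov\omega+a\sum_{j=1}^\ell b^{j-1}X_{t-j}^2,\qquad I_t=I_{\{W_t\in xA\}},\qquad \wt I_t=I_{\{X_t/\wt s_t\in xA\}} .
\]
The indicator $\wt I_t$ depends only on $X_{t-\ell},\dots,X_t$. We have $0\le s_t^2-\wt s_t^{\,2}\le b^\ell s_{t-\ell}^2$. So $I_t\le\wt I_t$ and, for $\epsilon>0$,
\[
E\wt I_0\le p\big(x/(1+\epsilon)\big)+P(b^\ell s_0^2>\epsilon\,\ov\omega).
\]
By Markov's inequality, the last term decays faster than any power of $x$. Letting $\epsilon\downarrow0$ and using (W), we obtain
\begin{equation}\label{eq:trunc}
E|\wt I_0-I_0|=o(p(x)).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:index}}
Let $x=u_n$, so that $n=x^{\kappa+o(1)}$. By \eqref{eq:Ngamma}, we can choose $\lambda>\kappa/\gamma$ with $\alpha(N_\gamma+1-\beta\lambda)>\kappa$. Put $H=\lceil\lambda\log x\rceil$ and $S=\sum_{t=1}^{\ell^2}I_t$.

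Suppose that $S>N_\gamma$, and let $t$ be the first exceedance in the block. Either $[t,t+H]$ contains $N_\gamma+1$ exceedances, or $|X_u|>\omega^{1/2}x$ for some $u\in(t+H,t+\ell^2]$. The event $\{I_t=1\}$ depends only on the data up to time $t$. By \eqref{eq:window} and (M),
\[
P(S>N_\gamma)\le\ell^2\Big[x^{-\alpha(N_\gamma+1-\beta\lambda)+o(1)}+p(x)\,\ell^2P(|X_0|>\omega^{1/2}x)+\alpha_H\Big]=o(p(x)).
\]
Also $\ell^2p(x)=ES\le N_\gamma P(S\ge1)+\ell^2P(S>N_\gamma)$. With \eqref{eq:trunc}, the probability $\pi_n=P(\max_{1\le t\le\ell^2}\wt I_t=1)$ therefore satisfies
\begin{equation}\label{eq:block}
1/N_\gamma+o(1)\le\frac{\pi_n}{\ell^2p(x)}\le1+o(1).
\end{equation}

We finish with the blocking argument of \cite{Lead}. Let $B\subset(0,1]$ be a finite union of intervals of total length $|B|>0$. In $\{t:t/n\in B\}$, place $j_n\sim n|B|/\ell^2$ blocks of length $\ell^2$, separated by at least $2\ell$. With probability tending to one, the $o(n)$ remaining indices carry no exceedance, and $I_t=\wt I_t$ for all $1\le t\le n$. The truncated indicators in different blocks depend on stretches of data at least $\ell$ apart, and $n\alpha_\ell\to0$. Hence
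\[
P(I_t=0\text{ whenever }t/n\in B)=(1-\pi_n)^{j_n}+o(1).
\]
By \eqref{eq:block}, all limit points lie in $[e^{-\tau|B|},e^{-\tau|B|/N_\gamma}]$. This proves (1). If $N_\gamma=1$, the void probability of $B$ tends to $e^{-\tau|B|}$, and the mean number of points in $B$ tends to $\tau|B|$. By Kallenberg's theorem \cite[Proposition 3.22]{Resnick}, these two limits imply (2).

For the converse we let the pattern depend on the level. Level-dependent clusters go back at least to Smith \cite{Smith}. Our sequences will be non-negative; for $A=(-\infty,-1)$, change their sign. Let $\xi=K$ take values in $\{1,\dots,N_\gamma\}$ with $EK=1/\theta$. Put
\[
d=\min\Big(\frac1\beta,\ \frac{\kappa}{\gamma(N_\gamma-1)}\Big),\qquad g=g(r)=1+\lfloor d\log r\rfloor,
\]
with $d=1/\beta$ if $N_\gamma=1$. Let $q(r,K)$ be the indicator sequence of $\{0,g,\dots,(K-1)g\}$.

We first check (B1) and (B2). The recursion for the filter gives
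\[
s_{t_{j+1}}(y)^2=\ov\omega(1-b^g)+b^{g-1}(ar^2+b)\,s_{t_j}(y)^2 .
\]
Here $r^{-2\beta d}\le b^{g-1}\le b^{-1}r^{-2\beta d}$ and $\beta d\le1$. So $s_{t_j}(y)$ lies between two constant multiples of $(1+\log r)r^{(j-1)(1-\beta d)}$. This gives (B2). It also gives (B1), because
\[
1+(N_\gamma-1)(1-\beta d)=\max(1,\ N_\gamma-\kappa\beta/\gamma)\le\kappa/\alpha .
\]

Next we check (M). Burst $i$ is supported in $[i-1,i+D_i]$, where
\[
D_i=(N_\gamma-1)g(R_i)\le N_\gamma+(\kappa/\gamma)\log R_i .
\]
Thus $P(D_0\ge j)\le ce^{-\gamma j}$. The past $(X_t)_{t\le0}$ is a function of $(V_j)_{j<0}$ and the bursts $i\le1$. For $h\ge N+1$, the future $(X_t)_{t\ge h}$ becomes independent of the past if those bursts are deleted from it. The deletion changes the future with probability at most $\sum_{j\ge h-1}P(D_0\ge j)\le ce^{-\gamma h}$. Hence (M) holds.

Now apply \eqref{eq:test}. Only values $R>\epsilon x$ contribute, for some $\epsilon>0$ depending on $f$. For large $x$ such values have $g(R)>|J|$, and then
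\[
\sum_if(x^{-1}Rq_{J+i})=K\sum_{t\in J}f(x^{-1}Re_t),
\]
where the $e_t$ are the unit vectors of $\bbr^J$. So $(W_t)$ is regularly varying with index $\kappa$ and extremally independent, and $p(x)\sim\ov F(x)/\theta$.

Finally, let $np(u_n)\to\tau$, so that $n\ov F(u_n)\to\theta\tau$, and fix $v>0$. We have $U_i\ge R_i$, and the bursts $i>n$ do not affect $U_1,\dots,U_n$. The expected number of $i\le0$ with $R_i>vu_n$ and $i+D_i\ge1$ is $E[D_0I_{\{R_0>vu_n\}}]$, which tends to zero. Therefore
\[
P\big(\max_{1\le t\le n}U_t\le vu_n\big)=(1-\ov F(vu_n))^n+o(1)\to\exp(-\theta\tau v^{-\kappa}).
\]
By \eqref{eq:approx}, $\max_{1\le t\le n}|W_t-U_t|=o_P(u_n)$. The same limit thus holds for $(W_t)$, whose extremal index is $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}
We write w.h.p. for ``with probability tending to one''. Choose $\epsilon>0$ such that
\begin{equation}\label{eq:eps}
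(1-3\epsilon)(N+1)\alpha/\kappa>1+\delta,
\end{equation}
and put $x=m^{(1-\epsilon)/\kappa}$ and $z=m^{(1-2\epsilon)/\kappa}$. We first show that
\begin{equation}\label{eq:threshold}
\min_{t\in T}|\wh W_t|>z\qquad\text{w.h.p.}
\end{equation}

By (W), $np(x)=k\,m^{\epsilon+o(1)}$. By (M) and \eqref{eq:trunc},
\[
{\rm var}\Big(\sum_{t=1}^n\wt I_t\Big)\le n(4\ell+1)E\wt I_0+2n\sum_{h>\ell}\alpha_h=O(\ell\,np(x))=o\big((np(x))^2\big).
\]
Using \eqref{eq:trunc} again, $\sum_{t=1}^nI_t/(np(x))\to1$ in probability. So w.h.p. at least $2k$ indices have $W_t\in xA$.

To compare $\wh s_t$ with $s_t$, put $\Gamma_t=1+\sum_{j\ge0}b^{j/2}X_{t-1-j}^2$. Fix $\nu>0$ with $E\Gamma_0^\nu<\infty$, and then $\eta\in(0,1/2)$ with $2\eta/\nu<\epsilon/\kappa$. H\"older's inequality gives
\[
1+\sum_{j\ge0}b^{(1-\eta)j}X_{t-1-j}^2\le\Big(1+\sum_{j\ge0}b^jX_{t-1-j}^2\Big)^{1-2\eta}\Gamma_t^{2\eta}\le c\,s_t^2\,\Gamma_t^{2\eta}.
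\]
W.h.p. $\wh b\le b^{1-\eta}$. On this event, iterating the recursion for $\wh s_t$ gives $\wh s_t\le C_ns_t\Gamma_t^\eta$ for all $1\le t\le n$, with $C_n=O_P(1)$. The number of these $t$ with $\Gamma_t>m^{2/\nu}$ has mean $O(k/m)$, so it is less than $k$ w.h.p. Hence w.h.p. at least $k$ indices satisfy $W_t\in xA$ and $\wh s_t/s_t\le C_nm^{2\eta/\nu}\le x/z$. These indices have $\wh W_t\in zA$, which proves \eqref{eq:threshold}.

Call $t\in T$ {\em crowded} if $[t-2H,t)$ contains at least $N$ points of $T$. Let $B_n$ be the number of crowded points. An interval $[t-H,t+H]$ contains at most $N$ points of $T$ that are not crowded, since otherwise the last of them would be crowded. So these points form at most $(N-1)k/2$ pairs at distance at most $H$. Each crowded point belongs to at most $2H$ such pairs. Therefore
\[
\sum_{h=1}^H\wh\rho(h)\le\frac{N-1}2+\frac{2HB_n}k .
\]

Inequality \eqref{eq:growth} holds for $(\wh W_t)$ with the estimated parameters. By \eqref{eq:threshold} and $H=o(\log m)$, w.h.p. every crowded point satisfies $|X_t|>m^{(1-3\epsilon)(N+1)/\kappa}$. By (X), the expected number of $t\in\{1,\dots,n\}$ with this property is at most
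\[
k\,m^{1-(1-3\epsilon)(N+1)\alpha/\kappa+o(1)} .
\]
Markov's inequality and \eqref{eq:eps} give $2HB_n\le km^{-\delta}$ w.h.p. This proves \eqref{eq:sample}. If $k\le m^\delta$, the same inequality forces the integer $B_n$ to be zero. \qed

\subsection{Proof of Theorem~\ref{thm:sv}}
The idea is to hide the first shock from the filter, which turns two large residuals into one much larger residual. Let $x\ge1$. In case (1), replace $Z_0,\dots,Z_{h-1}$ by $Z_0/x,\dots,Z_{h-1}/x$. In case (2), replace them by zeros. Leave $(\sigma_t)$ and the other noise variables unchanged, and denote the new filter and residuals by $s'_t$ and $W'_t$. In
\[
s_h^2=\ov\omega(1-b^h)+b^hs_0^2+a\sum_{t=0}^{h-1}b^{h-1-t}X_t^2,
\]
the first two terms add up to at most $s_0^2$. Hence $(s'_h)^2\le s_0^2+x^{-2}s_h^2$. If $|W_0|>x$, then $s_h^2\ge ab^{h-1}x^2s_0^2$, and so
\[
s'_h\le\frac{s_h}{c_hx},\qquad c_h=(1+a^{-1}b^{1-h})^{-1/2}.
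\]
Since $X_h$ is unchanged,
\[
P(|W_0|>x,\ |W_h|>x)\le P(|W'_h|>c_hx^2).
\]

In case (1), let $\varphi$ be the density of $|Z_0|$. The density of $|Z_0|/x$ is $x\varphi(xz)\le x\varphi(z)$. By independence, the joint law of the volatility and the moduli of the modified noise is at most $x^h$ times the original law. In case (2), the same holds with the factor $P(Z_0=0)^{-h}$. Thus the last probability is at most
\[
x^hP(|W_0|>c_hx^2)=x^{h-2\kappa+o(1)}
\]
in case (1), and at most $x^{-2\kappa+o(1)}$ in case (2). Division by $P(|W_0|>x)=x^{-\kappa+o(1)}$ completes the proof. \qed

\end{document}
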